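# CURVATURE FORCES COMMUNICATION: FEDERATED INFERENCE FOR INTRINSIC MEANS ON CLOSED AND HOMOGENEOUS MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed number $K\ge2$ of clients each hold $n$ observations from their own distribution on a small geodesic ball. We ask when a bounded number of communication rounds suffices for inference on the pooled intrinsic mean. We prove a dichotomy for smooth complete Riemannian manifolds that have finite volume, are homogeneous, or have nonnegative Ricci curvature. If the manifold is flat, one round and $O(\log n)$ bits give the pooled limit law and a valid Wald region. Otherwise there is a ball on which no randomized protocol with a fixed number of rounds and $O(\log n)$ bits attains any polynomial rate uniformly over the distributions. This covers every closed manifold, with no symmetry or analyticity assumption. The geometric core is a rigidity theorem: in these classes, squared distance has locally finite rank only if the metric is flat. On a complete analytic manifold with conjugate points, we also find a ball on which $R$ rounds require $(\log n)^{1+\omega_R}$ bits, with $\omega_R>0$. An incomplete curved cone admits one-round inference, so some global hypothesis is necessary.

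## 1 INTRODUCTION

To average vectors stored at several sites, each site sends its own average once. Intrinsic means of rotations, frames or shapes are not associative, and federated methods for them iterate. We ask whether they must.

Li et al. (2022) develop inference for Euclidean Local SGD with growing communication intervals. Anonymous (2027), our starting point, extends it to the Riemannian gradient-stream recursion of Huang et al. (2026). The power schedules analyzed there use more than $\sqrt n$ rounds. One or a few rounds can suffice when clients share a distribution (Zhang et al., 2013; Jordan et al., 2019), including symmetric distributions on symmetric spaces (Brunel & Serres, 2025). For heterogeneous clients, these results leave open whether a better summary or curvature correction could remove the need to iterate.

Standard lower bounds do not decide this. Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) give bounds of order $\log(1/\varepsilon)$ bits in fixed dimension, which one Euclidean round already attains. Arjevani & Shamir (2015) bound the rounds of structured algorithms in high dimension. Curvature is known to increase query complexity when an adversary designs the objective (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2023). For an intrinsic mean the metric dictates the loss, and the adversary can only place the data.

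We show that, among complete manifolds that have finite volume, are homogeneous, or have nonnegative Ricci curvature, *bounded-round inference with $O(\log n)$ bits on every small ball characterizes flatness* (Theorem 3.4).

An expansion in the curvature tensor cannot prove this. Section 4 gives a curved cone whose squared distance is locally a quartic polynomial, so second moments are an exact summary. Although the statistical problem is local, its obstruction has to come from global geometry.

The first step supplies that link. Along a geodesic, the mixed Hessian of squared distance is a matrix version of a Loewner kernel. Scalar Loewner kernels have finite rank exactly for rational functions (Löwner, 1934; Antoulas & Anderson, 1986). We prove that finite rank makes the Jacobi curve (Agrachev & Zelenko, 2002) algebraic, and that this property propagates along a whole geodesic even for a merely smooth metric. Algebraic functions cannot oscillate indefinitely, so recurrence of the geodesic flow then forces flatness. This local rank differs from the global rank studied in multidimensional scaling (Ma & Stepanov, 2024), which is infinite even on a circle.

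The second step turns infinite rank into a lower bound for arbitrary protocols. Rank criteria for real-valued messages go back to Abelson (1980), and our induction over rounds follows the pattern of pointer chasing (Nisan & Wigderson, 1993): neither client knows precisely where its gradient will be needed. The additional difficulty is that the gradients may vary richly in only some directions, and these directions may change with the scale. We select a range of scales on which their number is stable.

Section 2 gives the model and Section 3 the results. Section 4 treats examples. All proofs are in the appendix.

## 2 METHODOLOGY

### 2.1 The distributed target and protocols

Let $(\mathcal M,g)$ be a smooth connected Riemannian manifold without boundary, of dimension $d\ge2$. Put $\Phi(x,y)=\frac12\operatorname{dist}^2(x,y)$. A *regular ball* is a closed convex ball $Y$, contained in a strongly convex normal ball, such that $\nabla_x^2\Phi\succeq\frac12g$ on $Y\times Y$. Every sufficiently small ball about a given point is regular.

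Fix $K\ge2$ and positive weights $p_k$ summing to one. Client $k$ holds $n$ independent observations from an arbitrary distribution $P_k$ on $Y$, independently of the other clients. Define

$$
f_k(x)=\int\Phi(x,y)\,dP_k(y),\qquad f=\sum_kp_kf_k,\qquad x_\star=\arg\min_Yf .
$$

The target $x_\star$ is the unique critical point of $f$ in $Y$; see Afsari (2011). The empirical versions are $\widehat f_k$ and $\widehat f$, and the minimizer $\bar x_n$ of $\widehat f$ is the pooled sample mean.

In each *round*, the clients simultaneously send binary messages and the server replies. Each message belongs to a prefix-free set determined by the earlier communication. Local computation and shared or private randomness are unrestricted. After $R$ rounds and at most $B$ bits in total, the server outputs $\widehat x$. Our lower bounds charge only the clients' messages, whereas our upper bounds charge both directions. Write

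$$
\mathsf s_Y(R,B,\varepsilon)=\sup_n\ \sup_{\text{protocols}}\ \inf_{P_1,\dots,P_K}\mathbb P\{\operatorname{dist}(\widehat x,x_\star)\le\varepsilon\}.
$$

### 2.2 Jet rank

A kernel has *finite rank* on a product set if it is a finite sum $\sum_i a_i(x)b_i(y)$ there. For an interior point $c$ of $Y$, define the *jet rank*

$$
r_Y(c)=\dim\operatorname{span}\{\,y\mapsto\partial_x^\nu\Phi(c,y):\nu\in\mathbb N^d\,\},
$$

where the span is taken among functions on $Y$. It does not depend on the chart. In Euclidean space it equals $d+2$.

### 2.3 Federated messages and output

For upper bounds we send Taylor polynomials. This idea is not new; compare Huggins et al. (2017), Jordan et al. (2019) and the multiresolution messages of Sharifnassab et al. (2019).

**Algorithm 1** (Taylor messages with inference). The inputs are radii $\delta_0>\dots>\delta_R$ and orders $m_1,\dots,m_R$.

1. Start with finitely many centers whose $\delta_0$-balls cover $Y$.
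2. In round $j$, each client sends a rounded order-$m_j$ Taylor polynomial of $\widehat f_k$ at each center.
3. The server minimizes each pooled polynomial over the part of $Y$ within $\delta_{j-1}$ of its center. It rounds the best minimizer and broadcasts it as the only center for the next round. The last such point is $\widehat x$.
4. In round one, each client also sends its empirical Hessian and its empirical covariance of $\operatorname{Log}_x(\cdot)$ at the points $x$ of a net. The mesh and the rounding error are $(\log n)^{-1/(2d)}$.
5. The server transports these matrices from the nearest net point to $\widehat x$. It combines the Hessians with weights $p_k$ to get $\widehat H$, and the covariances with weights $p_k^2$ to get $\widehat S$.

With $\widehat\Sigma=\widehat H^{-1}\widehat S\widehat H^{-1}$, the Wald region is

$$
\mathcal C_n=\{y\in Y:\ n\langle\operatorname{Log}_{\widehat x}y,\widehat\Sigma^{-1}\operatorname{Log}_{\widehat x}y\rangle\le\chi^2_{d,1-\alpha_{\rm W}}\}.
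$$

## 3 THEORETICAL RESULTS

The manifold, the ball and the weights are fixed throughout. The characterization uses one global assumption.

**Assumption G.** $\mathcal M$ is complete, and it has finite volume, is homogeneous, or has nonnegative Ricci curvature.

### 3.1 From curvature to a communication barrier

**Theorem 3.1** (Finite-rank rigidity). *Let $\mathcal M$ be complete, and suppose that $r_Y(c)<\infty$ for every regular ball $Y$ and interior point $c$. Then $\mathcal M$ has no conjugate points, and its sectional curvature is not bounded above by a negative constant. Under Assumption G, $\mathcal M$ is flat.*

No uniform bound on the rank is assumed.

**Theorem 3.2** (Infinite rank obstructs bounded interaction). *Suppose that $r_Y(c)=\infty$ at one interior point of a regular ball $Y$. Then, for every fixed $R$ and $\alpha$,*

$$
\mathsf s_Y\big(R,\ \alpha\log(1/\varepsilon),\ \varepsilon\big)\longrightarrow0\qquad(\varepsilon\to0).
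$$

Taking $\varepsilon=n^{-a}$ excludes every polynomial rate. The statement is minimax: the difficult distributions depend on the accuracy.

### 3.2 Flatness and feasible inference

Let $H_\star=\nabla^2f(x_\star)$ and $S=\sum_kp_k^2\operatorname{Cov}_{P_k}(\operatorname{Log}_{x_\star})$. Call a sequence of protocols *pooled-efficient* if $\operatorname{dist}(\widehat x,\bar x_n)\le1/n$ for every sample and, for all fixed distributions with $S\succ0$,

$$
\sqrt n\operatorname{Log}_{x_\star}\widehat x\xrightarrow{d}N(0,H_\star^{-1}SH_\star^{-1}),\qquad
\mathbb P\{x_\star\in\mathcal C_n\}\to1-\alpha_{\rm W}.
$$

This is the covariance of Anonymous (2027) with schedule factor one.

**Proposition 3.3** (Attainable costs). *On a regular ball, pooled-efficient protocols exist with:*

1. *one round and $O(\log n)$ bits, if $\Phi$ has finite rank on $Y\times Y$;*
2. *$O(\log\log n)$ rounds and $O(\log n)$ bits, for every smooth metric;*
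3. *any fixed number $R$ of rounds and $O\{(\log n)^{1/(1-\vartheta^R)}\}$ bits, where $\vartheta=d/(d+1)$, if the metric is real analytic.*

**Theorem 3.4** (Communication characterizes flatness). *Under Assumption G, the following are equivalent.*

- *(a) $\mathcal M$ is flat.*
- *(b) Every regular ball admits pooled-efficient protocols with one round and $O(\log n)$ bits.*
- *(c) For every regular ball there are constants $R,\alpha,a>0$ with the following property. For infinitely many $n$, some protocol with $R$ rounds and $\alpha\log n$ bits has error at most $n^{-a}$ with probability at least $1/2$, for all client distributions.*
- *(d) The jet rank is finite at every interior point of every regular ball.*

Thus, on a closed manifold, either one round suffices on every regular ball or there is a ball where no fixed number of rounds does, at logarithmic bit cost. The lower bound applies to all local solvers, retractions, transports and bias corrections.

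Conjugate points give a quantitative gap.

**Theorem 3.5** (A power of the logarithm). *Let $\mathcal M$ be complete and real analytic, with a pair of conjugate points. There is a point $o$ such that, on every regular ball $Y$ centered at $o$ and for every fixed $R$,*

$$
\mathsf s_Y\big(R,\ \{\log(1/\varepsilon)\}^{1+\omega_R},\ \varepsilon\big)\longrightarrow0,
\qquad \omega_R=\tfrac14(d+2)^{-(R+3)^d}.
$$

On such a ball, the $R$-round cost of pooled-efficient inference lies between constant multiples of $(\log n)^{1+\omega_R}$ and $(\log n)^{1/(1-\vartheta^R)}$. Both exponents exceed one and tend to one as $R$ grows. They do not match.

## 4 REPRESENTATIVE MODELS

**Closed manifolds.** Theorem 3.4 applies to every smooth metric on a closed manifold, including every small nonflat perturbation of a flat torus. A closed manifold with finite fundamental group has conjugate points. Hence Theorem 3.5 applies to all analytic metrics on such manifolds, for example ellipsoids, rotation groups with anisotropic metrics, and Stiefel and flag manifolds.

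**Noncompact models.** Theorem 3.4 covers every left-invariant metric on a Lie group, including rigid motions, and the affine-invariant metric on positive-definite matrices. By Theorems 3.1 and 3.2, the barrier also occurs on every complete manifold that has conjugate points or curvature bounded above by a negative constant.

For an analytic metric, a barrier on one regular ball implies a barrier on all of them. Indeed, $r_Y(c)$ is then the rank of the Taylor coefficient matrix of $\Phi$ at $(c,c)$. This equals the rank of $\Phi$ near $(c,c)$, so it is locally constant in $c$ and independent of $Y$.

**A curved space with one-round inference.** For $d\ge3$, give $\mathbb R^d\setminus\{0\}$ the metric $4|x|^2|dx|^2$. With $r=|x|^2$ this is the cone $dr^2+4r^2g_{S^{d-1}}$, whose tangential sectional curvatures equal $-3/(4r^2)$. For nearby points, the cosine rule gives

$$
\operatorname{dist}^2(x,y)=|x|^4+|y|^4-2|x|^2|y|^2\cos\{2\angle(x,y)\}=|x-y|^2\,|x+y|^2 .
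$$

This kernel has finite rank, so Proposition 3.3(1) applies. The cone is incomplete, and it shows that Assumption G cannot simply be deleted.

## 5 CONCLUDING REMARKS

Under Assumption G, flatness is exactly the condition under which heterogeneous clients can always infer a local intrinsic mean in boundedly many rounds at the Euclidean bit cost. The conclusion concerns squared-distance loss. The principal-subspace loss has finite rank, and second moments summarize it in one round.

Two questions remain open. We do not know whether completeness alone implies flatness in Theorem 3.1. We also do not determine the optimal exponent in Theorem 3.5.

# APPENDIX

Section A proves rigidity. Section B proves a general lower bound, which Section C applies. Section D proves the upper bounds and the characterization.

## A PROOF OF FINITE-RANK RIGIDITY

Assume the hypotheses of Theorem 3.1. We use three standard facts from Bochnak et al. (1998, Chapters 2 and 8).

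- Projections of semialgebraic sets are semialgebraic.
- On a connected open semialgebraic set, a function is smooth and semialgebraic if and only if it is analytic and satisfies a nonzero polynomial equation. Such functions are called *Nash*.
- A one-variable semialgebraic function is eventually monotone. At a finite endpoint it has a convergent Puiseux expansion.

### A.1 Generic geodesics

**Lemma A.1.** *The interior of a regular ball $Y$ has a dense open subset $O_Y$, each point of which has a neighborhood $U$ with $\Phi$ of finite rank on $U\times Y$.*

*Proof.* The sets $\{r_Y\le r\}$ are relatively closed. By Baire's theorem, every nonempty open set contains one on which $r_Y$ is bounded. Restrict further to the open subset where it attains its maximum.

Near a point $x_0$ of this subset, fixed derivatives $e_i(x)=\partial_x^{\nu_i}\Phi(x,\cdot)$ form a basis of the span of all derivatives. Hence $\partial_l e=\Gamma_l e$ for continuous matrices $\Gamma_l$. Solving this linear equation along paths shows that the span is constant near $x_0$. It contains $\Phi(x,\cdot)$. ∎

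Cover $\mathcal M$ by the interiors of countably many regular balls. Call a unit-speed geodesic $\gamma$ *generic* if, at every rational time, it avoids $\operatorname{int}Y\setminus O_Y$ for all these balls. For fixed $t$, the map $v\mapsto\gamma_v(t)$ on the unit tangent bundle is continuous and open. Generic initial vectors therefore form a residual set.

Fix a generic $\gamma$ and a parallel orthonormal normal frame. Let $\mathcal R(t)$ be the Jacobi operator, and define

$$
\partial_t^2J+\mathcal R(t)J=0,\qquad J(s,s)=0,\quad\partial_tJ(s,s)=\mathrm{Id},\qquad j(s,t)=\det J(s,t).
$$

Since $\nabla_x\Phi=-\operatorname{Log}_xy$, the negative mixed Hessian of $\Phi$ at nearby points $\gamma(s),\gamma(t)$ has tangential block $1$ and normal block $(t-s)J(s,t)^{-1}$. Its determinant is

$$
\kappa(s,t)=(t-s)^{d-1}/j(s,t). \tag{1}
$$

On a short interval, choose an invertible matrix solution $X$ of the Jacobi equation with $X^\top X'$ symmetric. Let $F$ be a symmetric primitive of $(X^\top X)^{-1}$. Then $F'\succ0$, and reduction of order gives

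$$
J(s,t)=X(t)\{F(t)-F(s)\}X(s)^\top. \tag{2}
$$

Every Jacobi solution is a constant linear combination of the columns of $X$ and $XF$. A different choice of $X$ therefore changes $F$ by a fractional linear transformation. In particular, whether $F$ is Nash near a given time does not depend on the choice.

By genericity and (2), every time has an interval neighborhood $\mathcal I$ with the following property. Each open subinterval of $\mathcal I$ contains an interval $\mathcal I'$ such that the continuous kernel

$$
\mathcal L(s,t)=(t-s)\{F(t)-F(s)\}^{-1} \tag{3}
$$

has finite rank on $\mathcal I'\times\mathcal I$.

### A.2 Algebraicity and its propagation

**Lemma A.2.** *Along a generic geodesic, $F$ is Nash near every time, and $j$ is Nash on $\mathbb R^2$.*

*Proof.* **Step 1: local algebraicity.** Suppose that (3) has finite rank on $[a,b]^2$. Let $\mathcal V$ be the finite-dimensional span of the matrix functions $\mathcal L(\cdot,t)$ on $[a,b]$. Consider triples $(t,Z,\sigma)$, with $Z$ symmetric and $\sigma\in\mathcal V$, such that

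$$
\{Z-F(s)\}\sigma(s)=(t-s)\mathrm{Id}\qquad\text{for all }s\in[a,b]. \tag{4}
$$

For each $s$, this is a polynomial condition on the triple. The triples thus form an algebraic set, whose projection to $(t,Z)$ is semialgebraic.

Intersect this projection with $\{F(a)\prec Z\prec F(b)\}$. Each ordered eigenvalue of $Z-F(s)$ then changes sign on $[a,b]$. By (4) it can vanish only at $s=t$, so $t\in(a,b)$ and $Z=F(t)$. Conversely, every such pair satisfies (4). The graph of $F$ over $(a,b)$ is therefore semialgebraic, and $F$ is Nash there.

**Step 2: continuation.** Suppose that a component of the open set of Nash times has a finite right endpoint $t_0$. Choose $X$ invertible near $t_0$. To the left of $t_0$, the function $F$ has a convergent Puiseux expansion, and smoothness excludes fractional powers. So $F$ agrees on the left with a Nash function $\widehat F$ defined around $t_0$. Shrink $\mathcal I$ so that $\widehat F$ is defined on it and $\widehat F'\succ0$.

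Choose $\mathcal I'$ in (3) to the left of $t_0$, where $F=\widehat F$. The meromorphic functions

$$
s\longmapsto(t-s)\{F(t)-\widehat F(s)\}^{-1},\qquad t\in\mathcal I,
$$

span a finite-dimensional space, because their restrictions to $\mathcal I'$ do. All their poles therefore lie in one discrete set. Choose $t_1>t_0$ so that none of them has a pole in $(t_0,t_1]$.

For $t>t_0$ close to $t_0$, we have $\widehat F(t_0)\prec F(t)\prec\widehat F(t_1)$. Each eigenvalue of $F(t)-\widehat F(s)$ then vanishes at some $s\in(t_0,t_1)$. A zero with $s\ne t$ would create a pole. Hence $F(t)=\widehat F(t)$, and $t_0$ is a Nash time, a contradiction. Left endpoints are treated in the same way.

**Step 3: the determinant.** The matrix $X^\top X=(F')^{-1}$ is analytic, and $X'=\frac12X(X^\top X)^{-1}(X^\top X)'$. Thus $X$ and $\mathcal R=-X''X^{-1}$ are analytic, and $j$ is analytic on $\mathbb R^2$. On a small square, (2) gives

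$$
j(s,t)^2=\frac{\det\{F(t)-F(s)\}^2}{\det F'(s)\det F'(t)}.
$$

So $j$ satisfies a polynomial equation there, and hence everywhere. ∎

### A.3 Conjugate points and recurrence

**Lemma A.3.** *$\mathcal M$ has no conjugate points. Along a generic geodesic, $\kappa$ has finite rank on $\mathbb R^2$.*

*Proof.* On a small square, $\kappa$ is the determinant of a matrix of finite-rank kernels, so it has finite rank. Choose an invertible matrix $\kappa(\mathbf s,\mathbf t)=[\kappa(s_i,t_l)]$ of maximal size there. Then

$$
\kappa(s,t)=\kappa(s,\mathbf t)\,\kappa(\mathbf s,\mathbf t)^{-1}\kappa(\mathbf s,t).
$$

This identity extends meromorphically to $\mathbb R^2$. The function $\kappa$ is unbounded near a conjugate pair, so all such pairs lie on countably many horizontal or vertical lines. The times conjugate to a given time are isolated. Hence there are only countably many conjugate pairs.

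However, if $s_0<t_0$ are conjugate, monotonicity of the index form gives every $s<s_0$ a conjugate time in $(s,t_0]$. This produces uncountably many pairs. Generic geodesics therefore have none.

Finally, a geodesic with conjugate points has a segment on which the index form takes a negative value. This persists for nearby geodesics, which include generic ones. ∎

**Lemma A.4.** *If a generic geodesic is recurrent, or recurrent modulo isometries, then $\mathcal R\equiv0$ along it.*

*Proof.* For fixed $\tau$, the semialgebraic function $t\mapsto j(t,t+\tau)$ has an extended real limit at infinity. Recurrence gives $t_i\to\infty$ with $j(t+t_i,t+t_i+\tau)\to j(t,t+\tau)$ for every $t$. So the function is constant, and $j(s,t)=h(t-s)$.

The kernel $j$ has finite rank, by the Cauchy–Binet formula applied to a fundamental Jacobi matrix. So does $\kappa$. The translates of each of the analytic functions $h$ and $\tau^{d-1}/h$ thus span a finite-dimensional space. Both functions solve linear differential equations with constant coefficients, and hence are entire. Being algebraic, they are polynomials. Their product is $\tau^{d-1}$ and $h(\tau)\sim\tau^{d-1}$ at zero, so $h(\tau)=\tau^{d-1}$.

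Put $\tau=t-s$ and $\mathcal U=\partial_tJ\,J^{-1}$. This symmetric matrix satisfies $\partial_t\mathcal U+\mathcal U^2+\mathcal R=0$ and $\operatorname{tr}\mathcal U=(d-1)/\tau$. Taking traces gives

$$
\|\mathcal U-\mathrm{Id}/\tau\|_{\rm HS}^2=-\operatorname{tr}\mathcal R(t).
$$

The left side tends to zero as $s\uparrow t$. Thus both sides vanish identically, and the Riccati equation gives $\mathcal R=0$. ∎

*Proof of Theorem 3.1.* Lemma A.3 gives the first assertion. A negative upper bound on curvature would make $j(0,t)$ grow exponentially, contradicting Lemma A.2. It remains to treat the three cases of Assumption G.

*Finite volume.* By Poincaré recurrence, recurrent vectors form a residual set. Lemma A.4 makes the Jacobi operator vanish on a dense set of unit vectors, so $\mathcal M$ is flat.

*Nonnegative Ricci curvature.* Every geodesic in the universal cover is a line. The splitting theorem (Cheeger & Gromoll, 1971) splits off a Euclidean factor along each line, so the cover is flat.

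*Homogeneous.* The metric is analytic. Since there are no conjugate points, $\Phi$ is analytic on the whole square of the universal cover, and its finite rank extends there. Write $\Phi(x,y)=\psi(x)^\top Q\psi(y)$, where $Q$ is symmetric and $\psi(x)=(\Phi(x,y_i))_{i\le r}$. Since $\Phi(x,x)=0$,

$$
\operatorname{dist}^2(x,y)=-\{\psi(x)-\psi(y)\}^\top Q\{\psi(x)-\psi(y)\}.
$$

Thus $\psi$ maps a $1$-separated subset of a ball of radius $T$ to a uniformly separated subset of a ball of radius $O(T^2)$ in $\mathbb R^r$. The cover has polynomial volume growth.

Its connected isometry group $G$ acts transitively with compact stabilizers, so it also has polynomial growth. It is therefore unimodular, because a nontrivial modular function forces exponential growth.

Choose a compactly supported $\chi\ge0$ on the unit tangent bundle with $\int_G\chi(gv)\,dg=1$. For $G$-invariant $\varphi$, unimodularity makes the Liouville integral of $\chi\varphi$ independent of this choice. Composing $\chi$ with the geodesic flow gives another admissible choice. The quotient by $G$ thus carries a finite invariant measure of full support. Recurrence modulo isometries is residual, and Lemma A.4 again gives flatness. ∎

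## B A MULTISCALE LOWER BOUND

Work in a chart around a regular ball $Y$. Let $U$ be a coordinate ball whose closure lies in the interior of $Y$. Gradients, balls and volumes in this section are Euclidean. Given $w_1,\dots,w_D\in Y$, put

$$
u_\theta=\sum_{i=1}^D\theta_i\Phi(\cdot,w_i).
$$

For a subspace $E\subset\mathbb R^D$, let $T_E(x):E\to\mathbb R^d$ be the map $\theta\mapsto\nabla u_\theta(x)$. Denote its singular values by $\sigma_1(E,x)\ge\dots\ge\sigma_d(E,x)$, and set $\sigma_{d+1}=0$.

Given a budget $B$, let $\operatorname{rk}[a,b]$ be the least $q\ge0$ for which some subspace $E$ of codimension at most $B/b$ satisfies

$$
\sigma_{q+1}(E,\cdot)\le e^{-b}\quad\text{on some ball of radius }e^{-a}\text{ in }U.
$$

Shrinking the interval $[a,b]$ cannot increase this number.

**Proposition B.1.** *There is a constant $A=A(d)$ with the following property. Fix $R$ and put $I=(R+3)^d$. Suppose that, as $\varepsilon\to0$, one can choose $B$, the points $w_i$ and scales $\ell_0<\dots<\ell_I$ such that:*

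1. *$\ell_0\to\infty$, $\ell_i\ge A^4\ell_{i-1}$, $\ell_I\le\min\{B,\log(1/\varepsilon)\}$ and $D\le e^{\ell_0}$;*
2. *$\operatorname{rk}[A\ell_{i-1},\ell_i/A]\ge1$ for $1\le i\le I$;*
3. *either $\ell_I/\ell_0$ is bounded or the metric is analytic.*

*Then $\mathsf s_Y(R,B,\varepsilon)\to0$.*

In the proof, $A$ is large and inequalities are asserted for sufficiently large $\ell_0$. Constants $C$ do not depend on $\varepsilon$.

### B.1 Scales with a stable dimension

Assign to an index interval $[i,i']$ the number $\operatorname{rk}[A\ell_i,\ell_{i'}/A]\in\{1,\dots,d\}$. Split $[0,I]$ into $R+3$ equal parts. If one part has a smaller number, pass to it and repeat. After at most $d-1$ descents, all parts have the same number $q$ as their union.

Let $a_{-1}<a_0<\dots<a_R$ be the scales at the interior division points. Then

$$
\operatorname{rk}[a_{-1},Aa_R]\le q,\qquad
\operatorname{rk}[Aa_{j-1},a_j/A]\ge q\quad(0\le j\le R). \tag{5}
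$$

Set

$$
\eta=e^{-Aa_R},\qquad\Lambda=e^{2a_0/A},\qquad\rho=\Lambda^{-2},\qquad\tau=e^{-a_0}.
$$

The first inequality in (5) gives a ball of radius $e^{-a_{-1}}$ and a subspace $E_0$ with $\sigma_{q+1}(E_0,\cdot)\le\eta$ on that ball. Intersect $E_0$ with $\{\sum_i\theta_i=0\}$. Its codimension is then at most $1+B/(Aa_R)$.

The second inequality, with $j=0$, gives a point $c$ within $e^{-Aa_{-1}}$ of the center such that $\sigma_q(E_0,c)>e^{-a_0/A}$. Let $\theta^1,\dots,\theta^q$ be the leading right singular vectors at $c$, and define

$$
\xi_i=\{u_{\theta^i}-u_{\theta^i}(c)\}/\sigma_i(E_0,c).
$$

Their gradients are orthonormal at $c$, and their second derivatives are at most $\Lambda$. Complete them by $d-q$ orthonormal linear coordinates $\zeta$, vanishing at $c$ and orthogonal there to these gradients.

Then $(\xi,\zeta)$ is a chart on twice the box $\mathcal Q=\{|\xi|,|\zeta|\le\rho\}$, and its differential is within $o(1)$ of an isometry. In this chart, $u_\theta$ has second derivatives at most $\Lambda^2$ for unit $\theta$. Put $\bar u_\theta(\xi)=u_\theta(\xi,0)$.

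**Lemma B.2.** *For unit $\theta\in E_0$, on $\mathcal Q$,*

$$
|u_\theta-\bar u_\theta|\le\eta^{1/2},\qquad|\nabla(u_\theta-\bar u_\theta)|\le\eta^{1/5}. \tag{6}
$$

*Proof.* Fix $x\in2\mathcal Q$ and write $T=T_{E_0}(x)$, so that $\|T\|\le\Lambda$. Let $v$ be a unit vector with $d\xi(v)=0$.

By the min–max principle, the span of $v$ and the $\nabla\xi_i(x)$ contains a unit vector $w$ with $|T^*w|\le\eta$. The definition of $\xi$ gives $|d\xi(w)|\le\Lambda\eta$. So the component of $w$ orthogonal to $v$ has norm at most $2\Lambda\eta$. It follows that $|T^*v|\le6\Lambda^2\eta$.

Integrating in $\zeta$ proves the first bound on $2\mathcal Q$. Difference quotients with step $\eta^{1/4}$ then bound the gradient on $\mathcal Q$ by $C\Lambda^2\eta^{1/4}\le\eta^{1/5}$. ∎

Let $\bar\sigma(E,\xi)$ be the $q$th singular value of $\theta\mapsto\nabla\bar u_\theta(\xi)$ on $E$.

**Lemma B.3.** *Let $1\le j\le R$, and let $E$ have codimension at most $3dB/a_j$ in $E_0$. Then*

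$$
\operatorname{vol}\{|\xi|\le\rho:\ \bar\sigma(E,\xi)\le e^{-a_j/\sqrt A}\}\le\tfrac12e^{-4da_{j-1}}. \tag{7}
$$

*Proof.* Write $\beta=a_j/\sqrt A$. If (7) fails, then by (6) we have $\sigma_q(E,\cdot)\le4e^{-\beta}$ on a subset of $\mathcal Q$ of volume at least $v=e^{-5da_{j-1}}$.

The function $\Psi=\|\wedge^qT_E\|_{\rm HS}^2$ satisfies $\sigma_q^{2q}\le\Psi\le CD^d\sigma_q^2$. So $\Psi\le e^{-\beta}$ on that subset. Tile the original chart by cubes of side $2r$, where $r=e^{-Aa_{j-1}}$. The subset has relative volume at least $v$ in some cube, and this cube lies in $U$.

On this cube, approximate $\Psi$ by its Taylor polynomial of degree less than $m=\lceil2\beta/(Aa_{j-1})\rceil$. The error is at most $D^{2d}(Cr)^m\le e^{-\beta}$. Here we use condition 3: either $m$ is bounded or Cauchy estimates apply.

The Remez inequality of Brudnyi & Ganzburg (1973) states that the supremum of a polynomial of degree at most $m$ on a convex body is at most $(4d/v)^m$ times its supremum on any subset of relative volume $v$. This factor is at most $e^{21d\beta/A}$. Hence $\Psi\le e^{-\beta/2}$ on the whole cube, and

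$$
\sigma_q(E,\cdot)\le e^{-\beta/(4d)}\le e^{-a_j/A}
$$

there. The cube contains a ball of radius $r$, and $E$ has codimension at most $AB/a_j$ in $\mathbb R^D$. This contradicts (5). ∎

### B.2 The difficult distributions

Let $\mu$ be uniform on a centered cube of side one in $E_0$, with $\theta^1,\dots,\theta^q$ among its edge directions. Define the probability measures

$$
P_\theta=(1-D^2\tau)\delta_c+\tau\sum_i(D+\theta_i)\delta_{w_i}.
$$

Clients 1 and 2 receive $P_{\theta_{(1)}}$ and $P_{\theta_{(2)}}$, for independent draws from $\mu$. The other clients receive $P_0$, whose objective we denote by $f_0$. Then

$$
f=f_0+\tau\{p_1u_{\theta_{(1)}}+p_2u_{\theta_{(2)}}\}.
$$

Define $\widetilde f$ on $\mathcal Q$ by replacing $u$ with $\bar u$. In the chart $(\xi,\zeta)$, each of $f_0$, $f$ and $\widetilde f$ is within $\tau\Lambda^3=o(\rho)$ of $\Phi(\cdot,c)$ in $C^2$. The Hessian of $\Phi(\cdot,c)$ in this chart is within $o(1)$ of the metric tensor at $c$. All three functions therefore have Hessians comparable to the identity, and minimizers within $o(\rho)$ of $c$.

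By (6) and strong convexity, the minimizer $(\widetilde\xi,\widetilde\zeta)$ of $\widetilde f$ satisfies

$$
|\xi(x_\star)-\widetilde\xi|\le C\eta^{1/4}. \tag{8}
$$

On a ball $\Omega=\{|\xi|\le\rho/C\}$, the function $\bar f_0(\xi)=\min_\zeta f_0(\xi,\zeta)$ is smooth. Its Hessian is a Schur complement, so it is also comparable to the identity. With $g_\theta=\tau\nabla\bar u_\theta$, the point $\widetilde\xi$ is the unique solution in $\Omega$ of

$$
\nabla\bar f_0(\xi)+p_1g_{\theta_{(1)}}(\xi)+p_2g_{\theta_{(2)}}(\xi)=0. \tag{9}
$$

For a set $\mathcal S$ of positive $\mu$-measure, let $\pi_{\mathcal S}(\xi,\cdot)$ be the density of $g_\theta(\xi)$ under $\mu(\cdot\mid\mathcal S)$. We use the version given by integration over affine slices. Since $g_{\theta^i}=\tau\sigma_i(E_0,c)e_i$, the unconditioned density is at most

$$
(\tau e^{-a_0/A})^{-q}\le e^{2da_0}. \tag{10}
$$

Now fix $\theta_{(1)}$ and draw $\theta_{(2)}$ from $\mu(\cdot\mid\mathcal S)$. Differentiating (9) shows that the Jacobian of $\theta_{(2)}\mapsto\widetilde\xi$ is at least $1/C$ times that of the linear map $\theta\mapsto g_\theta(\xi)$ at $\xi=\widetilde\xi$. By the coarea formula, the density of $\widetilde\xi$ at $\xi$ is at most

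$$
C\,\pi_{\mathcal S}\big(\xi,\ -\{\nabla\bar f_0(\xi)+p_1g_{\theta_{(1)}}(\xi)\}/p_2\big). \tag{11}
$$

The same holds with the clients exchanged.

**Lemma B.4** (A prediction is precise at few locations). *Let $1\le j\le R$. Let $V\subset\Omega\times\mathbb R^q$ be measurable, with each fiber $V_\xi$ of volume at most $e^{-2da_j}$. Put $W_\theta=\{\xi:g_\theta(\xi)\in V_\xi\}$. Then*

$$
\mu\{\operatorname{vol}W_\theta>e^{-4da_{j-1}}\}\le e^{-2B}.
$$

*Proof.* Let $N=\lceil2B/a_j\rceil\le3B/a_j$. For a tuple $(\xi^1,\dots,\xi^N)$, let $E_i$ be the set of $\theta\in E_0$ for which $g_\theta$ vanishes at the first $i-1$ points. Call the tuple *good* if $\bar\sigma(E_i,\xi^i)>e^{-a_j/\sqrt A}$ for every $i$.

Suppose $\operatorname{vol}W>e^{-4da_{j-1}}$. Applying Lemma B.3 successively, the good tuples in $W^N$ have volume at least $(e^{-4da_{j-1}}/2)^N$.

For a good tuple, Gram–Schmidt shows that $\theta\mapsto(g_\theta(\xi^i))_i$ has Jacobian at least $(\tau e^{-a_j/\sqrt A})^{qN}$. By Cauchy–Binet, some maximal minor in the cube's coordinates is at least $D^{-qN/2}$ times this. Conditioning on the remaining coordinates bounds the joint density by $e^{Nda_j/2}$. Thus

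$$
\mu\{g_\theta(\xi^i)\in V_{\xi^i}\text{ for all }i\}\le e^{-3Nda_j/2}.
$$

Integrate over good tuples, and use Fubini's theorem and $\operatorname{vol}\Omega\le1$. The probability in the lemma is at most

$$
(2e^{4da_{j-1}})^Ne^{-3Nda_j/2}\le e^{-Na_j}\le e^{-2B}.\qquad\blacksquare
$$

### B.3 Induction over rounds

*Proof of Proposition B.1.* Reveal to each client its own distribution, so that it can simulate its sample. By averaging, fix all the remaining randomness. It suffices to bound the success probability of a deterministic protocol under $\mu\otimes\mu$.

There are at most $2^B$ transcripts through any round. The inputs consistent with the transcript through round $j$ form a rectangle $\mathcal S_j^1\times\mathcal S_j^2$. For $k=1,2$, define

$$
W_j^k=\{\xi\in\Omega:\ \pi_{\mathcal S_j^k}(\xi,g_{\theta_{(k)}}(\xi))>e^{2da_j}\},\qquad
\Delta_j=\max_k\mathbb P\{\widetilde\xi\in W_j^k\}.
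$$

By (10), $\Delta_0=0$. A density can exceed $e^{2da_j}$ only on a set of volume at most $e^{-2da_j}$. Lemma B.4 and a union bound over transcripts give

$$
\mathbb P\{\operatorname{vol}W_j^k>e^{-4da_{j-1}}\}\le e^{-B}.
$$

Condition on $\theta_{(1)}$ and on the transcript through round $j-1$. These determine client 1's next message, and hence $W_j^1$. Meanwhile $\theta_{(2)}$ has law $\mu(\cdot\mid\mathcal S_{j-1}^2)$.

By (9) and (11), the law of $\widetilde\xi$ restricted to the event $\{\widetilde\xi\notin W_{j-1}^2\}$ has density at most $Ce^{2da_{j-1}}$. The same argument applies with the clients exchanged, so

$$
\Delta_j\le\Delta_{j-1}+e^{-B}+Ce^{-2da_{j-1}}.
$$

Hence $\Delta_R\to0$.

Finally, $\varepsilon\le\eta$. By (8), success places $\widetilde\xi$ in a ball of radius $C\eta^{1/4}$ determined by the transcript. One more use of (11) bounds its probability by $\Delta_R+Ce^{2da_R}\eta^{q/4}$, which tends to zero. ∎

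## C PROOFS OF THE COMMUNICATION BARRIERS

Write $L=\log(1/\varepsilon)$.

### C.1 Smooth metrics

*Proof of Theorem 3.2.* We may assume $\alpha\ge1$ and $B=\alpha L$. Set $\lambda_I=1$. Given $\lambda_i$, choose $m_i$ such that the derivatives of $\Phi$ of orders $1,\dots,m_i$ at $c$ span more than $A\alpha\lambda_i$ dimensions. Put $\lambda_{i-1}=A^4m_i\lambda_i$ and $\ell_i=L/\lambda_i$.

Choose finitely many points $w_1,\dots,w_D$ whose evaluations detect all these dimensions. By continuity, there is a ball $U$ around $c$ on which each map

$$
\theta\longmapsto(\partial^\nu u_\theta(x))_{1\le|\nu|\le m_i}
$$

has more than $A\alpha\lambda_i$ singular values bounded away from zero.

Let $E$ have codimension at most $AB/\ell_i=A\alpha\lambda_i$. At the center of any ball in $U$, some unit $\theta\in E$ has such a jet bounded away from zero. If the radius $r$ is small, Taylor's theorem and equivalence of norms on polynomials give

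$$
\sup|\nabla u_\theta|\ge r^{m_i-1}/C-Cr^{m_i}\ge r^{m_i}
$$

on the ball. For $r=e^{-A\ell_{i-1}}$ this equals $e^{-\ell_i/A^3}$, which exceeds $e^{-\ell_i/A}$. This is condition 2 of Proposition B.1. Conditions 1 and 3 hold because $D$ and the $\lambda_i$ are fixed. ∎

### C.2 Analytic metrics with conjugate points

Take a geodesic $\gamma$ with conjugate points. Choose a conjugate pair $(s_0,t_0)$ at which the vanishing order $\nu$ of $j$ in $s$ is least.

By the Morse index theorem, every $t$ near $t_0$ has a real conjugate time near $s_0$. This zero has order at least $\nu$, while Weierstrass preparation allows only $\nu$ nearby zeros in total. Hence, locally,

$$
j(s,t)=\{s-\varphi(t)\}^\nu\times(\text{a nonvanishing analytic function}). \tag{12}
$$

The analytic function $\varphi$ is nonconstant, because conjugate times are isolated. Put $o=\gamma(s_0)$. Let $Y$ be a regular ball centered at $o$, and let $U$ be a much smaller concentric ball.

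**Lemma C.1.** *For each $N\ge1$ there are at most $e^{CN^{d+1}}$ points $w_i\in Y$ with the following property. Every subspace of codimension at most $N$ contains a unit $\theta$ such that $\sup|\nabla u_\theta|\ge r^{CN^{d+1}}$ on each ball of radius $r\le1/2$ in $U$.*

*Proof.* Let the $w_i$ form a $\delta$-net of $Y$, where $\delta=e^{-C_0N^{d+1}}$. Suppose that a subspace $E$ of codimension at most $N$ satisfies $\sigma_1(E,\cdot)\le\delta$ on $U$.

Then each $\nabla_x\Phi(\cdot,y)$ is uniformly within $C\delta$ of the space $\{\nabla u_\theta:\theta\perp E\}$, which has dimension at most $N$. For $y\in U$, difference quotients place each column of the mixed Hessian within $C\sqrt\delta$ of this space. Its determinant is therefore within $C\sqrt\delta$ of a fixed space of functions of $x$ of dimension at most $N^d$. Along $\gamma$, this determinant is $\kappa(s,t)$ up to nonvanishing factors depending on $s$ or $t$ alone.

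Fix a short interval $\mathcal I$ in the range of $\varphi$ with $\gamma(\mathcal I)\subset U$. Take $Q=N^d+1$ equally spaced points $s_l\in\mathcal I$. Some unit vector $b\in\mathbb R^Q$ then satisfies

$$
\Big|\sum_lb_l\kappa(s_l,t)\Big|\le CQ\sqrt\delta\qquad(t\in\mathcal I).
$$

Clear denominators using (1):

$$
\mathcal H(t)=\sum_lb_l(t-s_l)^{d-1}\prod_{l'\ne l}j(s_{l'},t).
$$

This function is holomorphic and bounded by $C^Q$ on a fixed complex neighborhood of an interval containing $\mathcal I$ and a neighborhood of $t_0$. On $\mathcal I$ it is at most $C^Q\sqrt\delta$. The two-constants theorem gives $|\mathcal H|\le C^Q\delta^{1/C}$ near $t_0$.

Choose $l$ with $|b_l|\ge Q^{-1/2}$, and choose $t$ near $t_0$ with $\varphi(t)=s_l$. Only the $l$th term of $\mathcal H(t)$ survives, and (12) gives $|\mathcal H(t)|\ge(CQ)^{-CQ}$. Thus $\log(1/\delta)\le CQ\log(2Q)\le CN^{d+1}$, which is false for large $C_0$.

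Some unit $\theta\in E$ therefore has $\sup_U|\nabla u_\theta|>\delta$. Its gradient is holomorphic and bounded by $e^{CN^{d+1}}$ on a fixed complex neighborhood of $U$. Apply the two-constants theorem on the line joining a point where the gradient exceeds $\delta$ to the center of the given ball. A real interval of length $r$ has harmonic measure at least $1/\{C\log(1/r)\}$, which gives the claim. ∎

*Proof of Theorem 3.5.* Let $B=L^{1+\omega_R}$. For a large constant $C_1$, set

$$
\lambda_I=L^{\omega_R},\qquad\lambda_{i-1}=C_1\lambda_i^{d+2},\qquad\ell_i=B/\lambda_i.
$$

Use the union of the point sets of Lemma C.1 for $N=\lfloor A\lambda_i\rfloor$, $1\le i\le I$. Intersecting a subspace with the coordinates of one such set does not increase its codimension. So condition 2 of Proposition B.1 holds once $C(A\lambda_i)^{d+1}A\ell_{i-1}<\ell_i/A$, which our choice of $C_1$ ensures.

Also $\ell_I=L$ and $\lambda_0\le(C_1L^{\omega_R})^{(d+2)^I}=O(L^{1/4})$. Hence $\log D=O(L^{1/4})$, while $\ell_0$ is at least of order $L^{3/4}$. Conditions 1 and 3 follow. ∎

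## D PROOFS FOR FEASIBLE INFERENCE

*Proof of Proposition 3.3.* **Step 1: computing the pooled mean.** On $Y$, strong convexity gives

$$
\widehat f(x)-\widehat f(\bar x_n)\ge\tfrac14\operatorname{dist}^2(x,\bar x_n).
$$

Suppose that a model approximates $\widehat f$ within $\delta^2/32$ on a subset of $Y$ containing $\bar x_n$. Its minimizer on that subset is then within $\delta/2$ of $\bar x_n$. Rounding it to a $\delta/2$-net costs $O(\log(1/\delta))$ bits.

For part 1, write $\Phi=\sum_ia_i(x)b_i(y)$ with continuous factors. The clients send their empirical means of the $b_i$ to accuracy $n^{-2}/C$.

For part 2, run Algorithm 1 with $m_j=2$, a small fixed $\delta_0$, and $\delta_j=\delta_{j-1}^{5/4}$. The Taylor error is at most $C\delta_{j-1}^3\le\delta_j^2/64$. Rounding to the same accuracy costs $O(\log(1/\delta_j))$ bits. The radius reaches $1/n$ after $O(\log\log n)$ rounds, and the costs sum geometrically to $O(\log n)$.

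For part 3, put $\Gamma=(\log n)^{1/(1-\vartheta^R)}$. Take $\log(1/\delta_j)=l_j=C_0\Gamma^{1-\vartheta^j}$ and $m_j=\lceil C_0l_j/l_{j-1}\rceil$. For large $C_0$, Cauchy estimates bound the Taylor error by $\delta_j^2/64$. There are $O(m_j^d)$ coefficients, each requiring $O(l_j)$ bits. Each round thus costs $O(l_j^{d+1}/l_{j-1}^d)=O(\Gamma)$, and $\delta_R\le1/n$.

**Step 2: inference.** In all three cases, use steps 4 and 5 of Algorithm 1. They cost $O(\sqrt{\log n}\,\log\log n)$ bits.

The rest is the classical intrinsic-mean argument (Bhattacharya & Patrangenaru, 2005). The vector $\nabla\widehat f(x_\star)$ is a centered weighted average of independent bounded vectors. Hence $\sqrt n\nabla\widehat f(x_\star)\to N(0,S)$ in distribution, and strong convexity gives

$$
\mathbb E\operatorname{dist}^2(\bar x_n,x_\star)\le C/n \tag{13}
$$

uniformly over distributions. Expanding $\nabla\widehat f(\bar x_n)=0$ gives the limit law of $\bar x_n$. The output $\widehat x$ has the same limit, since it is within $1/n$ of $\bar x_n$.

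The empirical Hessian and covariance fields are uniformly Lipschitz, and at $x_\star$ they converge to their population values. The net's mesh and the rounding error tend to zero. Therefore $\widehat H\to H_\star$ and $\widehat S\to S$ in probability, after transport to $x_\star$. Slutsky's theorem gives the coverage. ∎

*Proof of Theorem 3.4.* A regular ball in a flat manifold is Euclidean, so Proposition 3.3(1) gives (a)⇒(b). Equation (13) gives (b)⇒(c), with any $a<1/2$. Theorem 3.2, with $\varepsilon=n^{-a}$, gives (c)⇒(d). Theorem 3.1 gives (d)⇒(a). ∎
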